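# How Many Sentences Does Creativity Take? Sharp Thresholds for the Random Hierarchy Model at Constant Rule Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is creative when it produces well-formed data that it has never seen. How many examples does this take, whatever the architecture and the training algorithm? Is one new sentence cheaper than the rules behind it? We answer both questions for the Random Hierarchy Model with fixed depth $L$, fixed branching factor $s$, vocabulary size $v\to\infty$, and $m=fv^{s-1}$ rules per symbol, where $f$ is bounded away from $0$ and $1$. Each level $\ell<L$ has a sharp threshold at $P^*_\ell=vm\log v/(s^{L-\ell-1}\log(1/f))$ training sentences. Below it, no learner can output even one grammatical sentence whose level-$(\ell-1)$ symbols form a new string with probability above the chance level $f+o(1)$. Just above it, exhaustive search succeeds with probability tending to one. Below the first threshold, we also determine the posterior probability that each candidate sentence is grammatical. Learning in stages is therefore unavoidable in this model. The optimal stages are spaced by the factor $s$, compared with the factor $m$ observed for diffusion models. Finally, we give a sparse grammar in which creativity appears before most rules have been seen, so the lower bound cannot follow from counting parameters.

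## 1. Introduction

Favero et al. (2025) studied how diffusion models acquire *creativity*, the ability to produce new, well-formed expressions. Their data come from the *Random Hierarchy Model* (RHM) of Cagnetta et al. (2024), a random grammar with $v$ symbols per level and $m$ rules per symbol. They found that the levels are learned one after another, so that the generated data become coherent over growing distances. A signal-to-noise argument, supported by experiments, places the acquisition of level-$\ell$ latent variables at $vm^{\ell+2}/(1-f)$ samples, where $f$ is the fraction of tuples that are rules. How far can these numbers be lowered? Would an optimal learner also proceed in stages?

A count suggests an answer. Grouping the $vm$ rules of one level into synonyms takes about $vm\log v$ nats, and each node of the next level supplies $\log(1/f)$ nats. This count, however, does not limit creativity. A sentence carries only $O(\log v)$ nats, and the learner chooses which sentence to write. One lucky coincidence in the training set could certify a new sentence while the grammar stays almost entirely unknown. A lower bound must exclude this for all candidates at once.

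**Contributions.** We work at fixed depth and branching factor, with large $v$. Except in the last item, $f$ is bounded away from $0$ and $1$.

- We find the threshold for creativity at each level, with its exact constant. The best success probability jumps there from $f$ to $1$ (Theorem 3.1).
- Below the first threshold, we show that every string of valid words is grammatical with posterior probability $f^k+o(1)$, where $k$ counts its distinct unseen phrases (Theorem 3.2). The estimate is uniform over all strings. This is our main technical result.
- We deduce that the longest block whose distribution can be learned grows linearly with the training set, up to rounding to a power of $s$ (Corollary 3.3).
- We exhibit sparse grammars in which $o(vm)$ sentences suffice for creativity (Proposition 5.1).

The lower bounds hold for every learner. The matching upper bounds use exhaustive search, and we make no claim that gradient descent attains them.

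### 1.1 Related work

**Learning the RHM.** The correlation analysis of Favero et al. (2025) builds on Cagnetta & Wyart (2024), and Favero et al. (2026) relate it to memorization. Ren et al. (2026) prove guarantees for supervised learning. Closest to our work, Korchinski et al. (2026) recover all non-root levels from $\widetilde O(vm^3)$ unlabeled sentences, assuming a balanced, separated grammar and a stable clustering routine. These works analyze particular learning mechanisms. They do not bound the creativity of an arbitrary learner.

**Generating novel strings.** Kleinberg & Mullainathan (2024) formalized the task of outputting an unseen member of a language. Arenas et al. (2025) prove worst-case barriers for it. Kalai & Vempala (2024) show that calibrated models must hallucinate. Our learners need not be calibrated, and our grammars are typical. Producing a new valid string also resembles forging a signature, a connection used to prove computational hardness (De et al., 2015; Kalavasis et al., 2026). Our bound is unconditional.

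**All-or-nothing transitions.** Sharp jumps at the ratio of prior entropy to information per sample are known in sparse regression and noiseless channels (Reeves et al., 2019; Niles-Weed & Zadik, 2021). A depth-two RHM is a block model with many communities. For the information-theoretic thresholds of such models, see Banks et al. (2016) and Chin et al. (2025). We borrow the conditional second-moment method from this literature. Its impossibility results concern detection or average error, which leaves room for a few predictable strings. To exclude these we use an adaptive form of *pinning* (Montanari, 2008; Coja-Oghlan et al., 2018), whose failure probability is small enough for a union bound over all strings.

## 2. Background and setup

### 2.1 The Random Hierarchy Model

Let $s,L\ge2$, $d=s^L$, $n=vm$ and $f=n/v^s$. A grammar $G$ has, at each level $j=1,\dots,L$, a set of $n$ *rules* $R_j\subset[v]^s$ and a parent map $\sigma_j:R_j\to[v]$. Each parent map is *balanced*, meaning that it takes every value $m$ times. All these objects are drawn uniformly, independently across levels.

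A sentence starts from a uniform level-$L$ symbol. Each level-$j$ symbol $a$ is then replaced by an independent uniform element of $\sigma_j^{-1}(a)$, until $d$ tokens are reached. We write $h^{(j)}(x)$ for the string of level-$j$ symbols of a grammatical sentence $x$, so $h^{(0)}(x)=x$.

Outside Section 5, $s$ and $L$ are fixed, $v\to\infty$, and $f$ stays in a compact subinterval of $(0,1)$. In particular, $n=\Omega(v^2)$. Implicit constants may depend on all fixed parameters.

**Words and phrases.** A *word* is an element of $R_1$. A *level-$j$ string* is any sequence of $s^{j-1}$ words, and for $j\ge2$ we also call it a *phrase*. The phrases of a string are its substrings under the tree nodes of level at least $2$, including the string itself. We write $x_i$ for the $i$-th word of $x$.

A string is *valid* if it can be parsed from the bottom up. By induction, every rule of $R_j$ heads the same number of valid level-$j$ strings. The valid fraction of level-$j$ strings is $f^{N_j}$, where $N_1=0$ and $N_{j+1}=sN_j+1$.

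Let $q$ be the uniform law on level-$L$ strings and let $\kappa=f^{-N_L}=O(1)$. A sentence of $G$ has density
$$\Lambda_G(x)=\kappa\,\mathbf 1[x\text{ is valid for }G]$$
with respect to $q$.

### 2.2 Creative accuracy

The training set $D$ consists of $P$ independent sentences. A *learner* is any randomized map from $D$ to a token string $y$. For $1\le\ell\le L-1$, the optimal *creative accuracy* is
$$\mathcal C_\ell(P)=\sup_{\text{learners}}\ \mathbb P\big[y\text{ is grammatical and }h^{(\ell-1)}(y)\ne h^{(\ell-1)}(x)\text{ for all }x\in D\big].$$
The probability includes the draw of the grammar. Thus $\mathcal C_1$ asks for any new sentence. For larger $\ell$, exchanging synonyms below level $\ell$ no longer counts as new.

For a collection $F$ of strings, $\mu_F$ denotes the law of $G$ given the rule sets $R_1,\dots,R_L$, conditioned on every member of $F$ being valid. By the formula for $\Lambda_G$, $\mu_D$ is the posterior of a learner who sees $D$ and is also told the rule sets.

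## 3. How the best learner becomes creative

### 3.1 One threshold per level

Define
$$P^*_\ell=\frac{vm\log v}{s^{L-\ell-1}\log(1/f)}.$$

**Theorem 3.1.** *In the regime of Section 2.1, fix $1\le\ell\le L-1$ and $\varepsilon\in(0,1)$.*

1. *If $s\le P\le(1-\varepsilon)P_\ell^*$, then $\mathcal C_\ell(P)=f+o(1)$.*
2. *If $(1+\varepsilon)P^*_\ell\le P=O(P_\ell^*)$, then $\mathcal C_\ell(P)=1-o(1)$.*

The value $f$ is attained by blindly joining pieces of $s$ training sentences. Some upper limit on $P$ is needed in part 2, since a large enough training set leaves nothing new to say.

### 3.2 The posterior below the first threshold

Let $\mathrm{new}_F(y)$ be the number of distinct phrases of $y$ that are not phrases of any member of $F$.

**Theorem 3.2.** *In the regime of Section 2.1, fix $\varepsilon\in(0,1)$ and let $P\le(1-\varepsilon)P_1^*$. Then*
$$\max_y\ \big|\mu_D(y\text{ is valid})-f^{\,\mathrm{new}_D(y)}\big|\longrightarrow0\quad\text{in probability},$$
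*where the maximum runs over all phrases $y$ of levels $2,\dots,L$.*

For judging whether a string is grammatical, the training set is therefore worth no more than the list of its phrases.

### 3.3 Coherence length

Let $p_j$ be the law of the first $s^j$ tokens of a sentence of $G$.

**Corollary 3.3.** *In the same regime, fix $1\le \ell\le L-1$ and $\varepsilon\in(0,1)$. If $P\le(1-\varepsilon)P^*_\ell$, every estimator of $p_{\ell+1}$ has expected total variation error at least $1-f-o(1)$. If $P\ge(1+\varepsilon)P^*_\ell$, some estimator has expected error $o(1)$.*

Away from the thresholds, blocks of length $s^j$, with $2\le j\le L$, are thus learnable exactly when
$$s^j<\frac{Pd\,\log(1/f)}{vm\log v}.$$
The optimal coherence length is linear in the number $Pd$ of training tokens, up to rounding. The stages of Favero et al. (2025) correspond instead to growth as $P^{\log s/\log m}$.

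## 4. Theoretical analysis

We prove Theorem 3.2 in three steps. First, two grammars drawn from the posterior make nearly uncorrelated predictions. Second, of the training sentences that contain a word from a given small set, all but a bounded number can then be discarded. Third, permuting these words shows that the retained sentences reveal only their own phrases.

With probability $1-o(1)$ all rule sets are *regular*, a pseudorandomness property defined in Appendix A. In Sections 4.1 and 4.2 we fix regular rule sets, so that only the parent maps and the data are random.

### 4.1 Posterior samples are decorrelated

Call two grammars $G,G'$ *decorrelated* if, for every position $i$ and word $w$,
$$\big|\mathbb E_q[(\Lambda_G-1)(\Lambda_{G'}-1)\mid x_i=w]\big|\le v^{-1/21}.$$
Call a law on grammars *spread* if two independent draws are decorrelated with probability at least $1-e^{-v}$.

**Proposition 4.1.** *For every $G$, $i$ and $w$,*
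$$\mathbb E_q[\Lambda_G\mid x_i=w]=1+O(v^{-1/3}).\tag{1}$$
*For large $v$ and every $P\le(1-\varepsilon)P_1^*$, the posterior $\mu_D$ is spread with probability at least $1-2e^{-v}$.*

The proof is in Appendix B. It is the only step of the lower bound that uses the constant in $P_1^*$.

### 4.2 A bounded number of nearby sentences suffices

Fix a phrase $y$ and a set $W$ of $\lceil\log^2v\rceil$ words that contains all the words of $y$. We choose $W$ as a function of $y$ and $R_1$. A *hit* is a position of a sentence occupied by a word of $W$. Let $D_0$ consist of the training sentences without hits, and put $K=50(d+1)$.

**Lemma 4.2.** *Let $P\le(1-\varepsilon)P_1^*$ and fix two sets of grammars $E_1,E_2$. With probability $1-O(v^{-d-1})$, there is a collection $F\subset D$ of at most $2K$ sentences, containing all those with two or more hits, such that*
$$\mu_D(E_i)=\mu_{D_0\cup F}(E_i)+o(1),\qquad i=1,2.$$
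*Both estimates are uniform in $y,E_1,E_2$.*

*Proof.* Since $\Lambda_G\le\kappa$, a sentence has a hit with probability $O(|W|/n)$ and two hits with probability $O(|W|^2/n^2)$. Recall that $P=O(n\log v)$. Outside an event of probability $O(v^{-d-1})$, the following hold:

- At most $\log^4v$ sentences have a hit.
- At most $K$ sentences have two or more hits.
- Every posterior obtained by deleting at most $\log^4v$ sentences from $D$ is spread.

The first two statements are binomial tail bounds. The third is Proposition 4.1 with a union bound over at most $(P+1)^{\log^4v}$ index sets.

Condition on the true grammar and on the collection $D'$ of sentences with no hit or several hits. For each remaining sentence, condition also on the position and the word of its single hit. Call these sentences $x^{(1)},\dots,x^{(M)}$, and assume $M\le\log^4v$. They are conditionally independent.

Let $q_k$ be the uniform law on strings with the prescribed hit of $x^{(k)}$ and no other hit. It is within $O(|W|/n)$ in total variation of a law $q(\cdot\mid x_i=w)$. This has two consequences. By (1), the conditional law of $x^{(k)}$ has density at most $2\kappa$ with respect to $q_k$. Also, decorrelated grammars satisfy
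$$\big|\mathbb E_{q_k}(\Lambda_G-1)(\Lambda_{G'}-1)\big|\le\rho:=v^{-1/24}.$$

For $I\subset[M]$, write $\mu^I=\mu_{D'\cup\{x^{(k)}:k\in I\}}$. For a nonempty $U\subset[M]\setminus I$ and $\phi\in\{1,\mathbf 1_{E_1},\mathbf 1_{E_2}\}$, set
$$\Delta_\phi(I,U)=\mathbb E_{G\sim\mu^I}\Big[\phi(G)\prod_{k\in U}\big(\Lambda_G(x^{(k)})-1\big)\Big].$$
Say that $U$ *disturbs* $I$ if $\mu^I$ is well defined and spread, and $|\Delta_\phi(I,U)|>\rho^{|U|/4}$ for some $\phi$.

Suppose for the moment that the $x^{(k)}$ are drawn independently from the $q_k$. Condition on those indexed by $I$, and suppose that $\mu^I$ is spread. Writing the square as an expectation over two independent grammars gives
$$\mathbb E\,\Delta_\phi(I,U)^2\le\rho^{|U|}+e^{-v}\kappa^{2|U|}\le2\rho^{|U|}.$$
By Markov's inequality, $U$ disturbs $I$ with conditional probability at most $6\rho^{|U|/2}$.

A *chain* is a sequence of disjoint nonempty sets $U_1,\dots,U_r$ in which each set disturbs the union of its predecessors. By successive conditioning, a fixed sequence of total size $j$ is a chain with probability at most $(6\sqrt\rho)^j$. This event involves only $j$ sentences, so returning to their true law multiplies the bound by at most $(2\kappa)^j$. There are at most $(2M)^j$ sequences of total size $j$. A chain of total size greater than $K$ therefore exists with probability at most
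$$\sum_{j>K}(24\kappa M\sqrt\rho)^j\le v^{-K/50}=v^{-d-1}.$$

Outside the exceptional events, start from the empty chain and extend it for as long as possible. Its union $I$ has size at most $K$. The law $\mu^I$ is spread, and no set disturbs $I$. Expanding each factor as $1+(\Lambda_G-1)$ gives
$$\Big|\mathbb E_{\mu^I}\Big[\phi\prod_{k\notin I}\Lambda_G(x^{(k)})\Big]-\mathbb E_{\mu^I}\phi\Big|\le(1+\rho^{1/4})^M-1=o(1).$$
The first expectation for $\phi=\mathbf 1_{E_i}$, divided by the same expectation for $\phi=1$, is $\mu_D(E_i)$. Let $F$ consist of the sentences indexed by $I$ and those with several hits. ∎

### 4.3 Permuting words

Permutations $\tau$ of $W$ act on strings word by word. Let $a_G(F)$ be the fraction of these permutations for which all strings of $\tau F$ are valid. Fix $\xi>0$. Call $G$ *generic* if every collection $F$ of at most $2K$ level-$L$ strings satisfies
$$\big|a_G(F\cup\{y\})-f^{\,\mathrm{new}_F(y)}a_G(F)\big|\le\xi\,a_G(F).\tag{2}$$

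**Lemma 4.3.** *Given $R_1$ and $y$, a random grammar is generic with probability $1-e^{-\Omega(\log^2v)}$.*

The proof is in Appendix C.

**Proof of Theorem 3.2.** Fix $R_1$ and $y$. Let $E_1$ be the event that $y$ is valid, and $E_2$ the event that $G$ is generic. The expectation of $\mu_D(E_2^c)$ is the prior probability of $E_2^c$. Hence $\mu_D(E_2^c)\le\xi$, except with probability $e^{-\Omega(\log^2v)}$. When the rule sets are regular, take $F$ from Lemma 4.2.

Both $\mu_{D_0}$ and $E_2$ are invariant under $\sigma_1\mapsto\sigma_1\circ\tau$. Consequently, for every collection $F'$,
$$\mu_{D_0}(E_2\text{ and }F'\text{ is valid})=\mathbb E_{\mu_{D_0}}[\mathbf 1_{E_2}\,a_G(F')].$$
Apply this to $F\cup\{y\}$ and to $F$, and use (2). Dividing by $\mu_{D_0}(F\text{ is valid})>0$ gives
$$\big|\mu_{D_0\cup F}(E_1)-f^{\,\mathrm{new}_F(y)}\big|\le\xi+\mu_{D_0\cup F}(E_2^c)\le2\xi+o(1).$$
A training sentence that shares a phrase with $y$ has at least two hits, so it belongs to $F$. Thus $\mathrm{new}_F(y)=\mathrm{new}_D(y)$, and $|\mu_D(E_1)-f^{\,\mathrm{new}_D(y)}|\le2\xi+o(1)$.

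The probability that the rule sets are regular and this estimate fails is $O(v^{-d-1})$. There are at most $Lv^d$ phrases, and $\xi$ is arbitrary. ∎

### 4.4 Sample complexities

The upper bounds rest on the following result, proved in Appendix D. Relative to a second grammar $G'$, call a rule $r\in R_j$ *correct* if $r\in R'_j$ and $\sigma'_j(r)=\sigma_j(r)$.

**Proposition 4.4.** *Let $(1+\varepsilon)P^*_\ell\le P=O(P^*_\ell)$. With probability $1-o(1)$, the following holds uniformly over all grammars $G'$ that have regular rule sets and parse $D$. After relabeling the latent symbols of $G'$, all but $o(n)$ rules at levels $1,\dots,\ell$ are correct, and $|R_{\ell+1}\setminus R'_{\ell+1}|=o(n)$.*

We also use two facts from Appendix A. The rule at any node of a random valid string is uniform up to $o(1)$ in total variation. When $P=\Theta(n\log v)$, the same holds with high probability for its empirical law in $D$.

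**Proof of Theorem 3.1, part 1.** Take $\ell=1$. An output that is not a string of words is invalid. Any other output $y\notin D$ has $\mathrm{new}_D(y)\ge1$. Theorem 3.2 therefore gives $\mathcal C_1\le f+o(1)$.

For general $\ell$, the strings $h^{(\ell-1)}(x)$ are sentences of an RHM of depth $L-\ell+1$, whose first threshold is $P^*_\ell$. A learner for that model can draw the lower levels itself, expand its data, run a depth-$L$ learner, and parse the output. Hence $\mathcal C_\ell\le f+o(1)$.

To attain this value, concatenate the $i$-th level-$(L-1)$ block of the $i$-th training sentence, for $i=1,\dots,s$. The symbols of these blocks are independent, and by (R1) of Appendix A each takes every value with probability $(1+o(1))/v$. The output is thus valid with probability $f+o(1)$. The top rules of the blocks are also independent, and each takes any value with probability at most $2/n$. They match those of some training sentence with probability at most $2s/n+P(2/n)^s=o(1)$. So $h^{(L-2)}(y)$ is new with high probability, and then so are all the lower strings. ∎

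**Proof of Theorem 3.1, part 2.** The learner searches for a grammar $G'$ with regular rule sets that parses $D$. The true grammar qualifies with high probability. The learner picks a uniform $x\in D$, parses it up to level $\ell$ with $G'$, and regenerates everything below with $G'$.

By Proposition 4.4, $x$ uses only correct rules up to level $\ell$ with high probability. Each of its level-$\ell$ symbols is nearly uniform. Each regenerated block is therefore nearly a uniform valid string of $G'$, and it too uses only correct rules with high probability. In that case $y$ is grammatical and $h^{(\ell)}(y)=h^{(\ell)}(x)$.

Novelty can then fail only through a training sentence with the same level-$L$ rule as $x$. The expected number of these is at most $1+P/n=O(\log v)$. The regenerated level-$(\ell-1)$ string matches each one with probability at most $1/m$. ∎

**Proof of Corollary 3.3.** For the lower bound, the simulation above reduces the claim to $\ell=1$, since parsing cannot increase total variation. Let $E$ be the set of valid level-$2$ phrases absent from $D$. As $p_2\le\kappa/n^s$ pointwise, $p_2(E)\ge1-\kappa Pd/n^s=1-o(1)$. By Theorem 3.2, every estimator $\hat p$ has $\mathbb E\,\hat p(E)\le f+o(1)$.

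For the upper bound, find $G'$ from $\lceil(1+\varepsilon)P^*_\ell\rceil$ sentences and output the uniform law on its valid level-$(\ell+1)$ strings. By Proposition 4.4, these include all but a vanishing fraction of the valid level-$(\ell+1)$ strings of $G$, and the two sets have equal size. By (3) in Appendix A, $p_{\ell+1}$ is within $o(1)$ of uniform on the latter set. ∎

## 5. Sparse grammars

When $f\to0$, coincidences can certify a new sentence. The following learner uses substitution in a shared context, an idea familiar from grammatical inference (Clark & Eyraud, 2007).

**Proposition 5.1.** *Let $s=4$, $L=2$, $m\to\infty$ and $m=o(v)$. If $\sqrt{vm^3}\ll P\ll vm$, a polynomial-time learner outputs a new grammatical sentence with probability $1-o(1)$.*

*Proof.* The learner finds the first training sentence $(w_1,w_2,w_3',w_4')$ that shares its first two words with an earlier one, $(w_1,w_2,w_3,w_4)$. It outputs $(w_1,w_2,w_3,w_4')$.

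Call the top rule of a sentence, together with its first two words, its *key*. Keys are uniform on $vm^3$ values, so some key repeats with high probability. Two distinct top rules share their first two symbols with probability at most $v^{-2}$. The expected number of pairs of sentences with the same first two words but different keys is thus at most $P^2/(vm)^2=o(1)$.

With high probability, the learner therefore selects the first repeated key, and its output is grammatical. Given the keys, the last two words of each sentence are independent and uniform among $m$ synonyms. The output equals one of its two sources with probability at most $2/m$. The other earlier sentences have different keys, and a later sentence equals the output with total probability at most $P/(vm^5)$. ∎

This learner has seen only a vanishing fraction of the rules at either level. So no argument that only counts unknown parameters can prove Theorem 3.1.

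## 6. Conclusions

At constant rule density, fixed tree shape and large vocabulary, the sample complexities of Favero et al. (2025) can be lowered to $P^*_\ell$ and no further. Their picture of learning in stages holds for the optimal learner as well, with the ratio between stages reduced from $m$ to $s$. Reliably writing one new sentence at level $\ell$ costs as much, to leading order, as learning almost all the synonyms of that level.

We do not describe the transition windows or the limit of large depth at fixed vocabulary. We also do not determine the threshold for sparse grammars, where Proposition 5.1 shows that creativity can precede knowledge of the rules.

# Supplementary Material

## A. Regular rules and overlaps

**Regularity.** Let $R\subset[v]^s$ have size $n$. Arrange $\mathbf 1_R-f$ as a $v\times v^{s-1}$ matrix $A_i$ whose row index is slot $i$. We call $R$ *regular* if, for every $i$:

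- **(R1)** every row of $A_i$ has average at most $v^{-1/3}$ in absolute value;
- **(R2)** the operator norm satisfies $\|A_i\|\le C_0v^{(s-1)/2}$, where $C_0$ is a large constant;
- **(R3)** any two rows differ in at least a fraction $f(1-f)$ of their entries.

Suppose that tuples are included independently with probability $f$. Then (R1) and (R3) fail with probability $e^{-\Omega(v^{1/3})}$, by Hoeffding's inequality. For (R2), an $a\times b$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt a+\sqrt b+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $u=\sqrt v$. Conditioning on the most likely size, $|R|=n$, costs a factor at most $v^s+1$. A uniform $R$ is thus regular with probability $1-o(1)$.

In Appendices A, B and D the rule sets are fixed and regular. For a nonnegative vector or matrix, $|\cdot|$ denotes the sum of its entries, and we treat nonnegative matrices as measures. Let $1\le c=O(1)$, and let $\gamma\in(0,1/2)$ be fixed.

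**Lemma A.1.** *Let $R,R'$ be regular.*

*(a) If $u_1,\dots,u_s:[v]\to[0,c/v]$, then $\sum_{r\in R}\prod_iu_i(r_i)=f\prod_i|u_i|+O(v^{-1/2})$.*

*(b) Let $T_1,\dots,T_s$ be nonnegative $v\times v$ matrices with row and column sums at most $c/v$. If one of them has all entries at most $cv^{-1-\gamma}$, then*
$$\sum_{r\in R,\,r'\in R'}\prod_iT_i(r_i,r'_i)=f^2\prod_i|T_i|+O(v^{-\gamma/2}).$$

*Proof.* In (a), the error is at most $\|A_1\|\prod_i\|u_i\|_2=O(v^{-1/2})$.

In (b), suppose that $T_1$ has the small entries, and split $\mathbf 1_R=f+A_1$. By (a), applied to $R'$ and the column sums, the constant part contributes $f^2\prod_i|T_i|+O(v^{-1/2})$. Let $B$ be $\mathbf 1_{R'}$ arranged like $A_1$, and let $T=T_2\otimes\dots\otimes T_s$. The other part is $\mathrm{tr}(A_1^\top T_1BT^\top)$. Its absolute value is at most
$$\|A_1\|\,\|T_1\|_F\,\|B\|_F\,\|T\|=O\big(v^{(s-1)/2}\,v^{-(1+\gamma)/2}\,v^{s/2}\,v^{-(s-1)}\big)=O(v^{-\gamma/2}).\qquad∎$$

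**Blocks are nearly independent.** Let $b_1,\dots,b_k$ be the level-$j$ blocks of a uniform valid string of a higher level. Let $g_1,\dots,g_k$ take values in $[0,c]$, and let $\bar g_i$ be the mean of $g_i$ over all valid level-$j$ strings. Then
$$\mathbb E\prod_ig_i(b_i)=\prod_i\bar g_i+O(v^{-1/2}).\tag{3}$$
For $s$ siblings this is Lemma A.1(a), with $vu_i(a)$ equal to the mean of $g_i$ over the strings with symbol $a$. Iterating up the tree gives the general case.

In particular, the rule at any node lies in a given set $S$ with probability $|S|/n+O(v^{-1/2})$. Call a data set *$\eta$-typical* if the corresponding empirical frequency is within $\eta$ of $|S|/n$, for every node and every $S$. There are $O(2^n)$ such conditions. By Hoeffding's inequality, for fixed $\eta>0$ and $P=\Theta(n\log v)$,
$$\mathbb P[D\text{ is not }\eta\text{-typical}]\le e^{-\Omega(n\log v)}.\tag{4}$$

**Lemma A.2.** *Let $J$ be a nonnegative matrix on $R\times R$ with row and column sums at most $c/n$. Fix a balanced $\sigma$, and let $\sigma'$ be a uniform balanced map. Put $T(a,a')=J(\sigma^{-1}(a)\times\sigma'^{-1}(a'))$. Call an entry of $T$ heavy if it exceeds $cv^{-1-\gamma}$, and let $t$ be the sum of the heavy entries. For large $v$,*
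$$\mathbb E\,v^{(1-2\gamma)nt/c}\le\exp(2nv^{-\gamma}).$$

*Proof.* Each row has at most $v^\gamma$ heavy entries. There are at most $(v+1)^{v^{1+\gamma}}$ sets $H\subset[v]^2$ with at most $v^\gamma$ elements per row. Fix one, and write $(n/c)T(H)=\sum_{r'}Y_{r'}$, where
$$Y_{r'}=\frac nc\sum_rJ(r,r')\,\mathbf 1[(\sigma(r),\sigma'(r'))\in H]\in[0,1].$$
If the values of $\sigma'$ were independent and uniform, the $Y_{r'}$ would be independent with means at most $v^{\gamma-1}$. Convexity would then give $\mathbb E\,v^{(1-2\gamma)Y_{r'}}\le1+v^{-\gamma}$. The balanced histogram is the most likely of at most $(n+1)^v$ histograms, so conditioning on it costs at most that factor. Summing over $H$ gives the bound $(n+1)^v(v+1)^{v^{1+\gamma}}\exp(nv^{-\gamma})$. This suffices because $n=\Omega(v^2)$ and $\gamma<1/2$. ∎

**Patches.** A *patch* at level $j<L$ is a tuple $w\in R_j^s$. A *hypothesis* is a pair $(\sigma',R')$, where $\sigma':R_j\to[v]$ is balanced and $R'$ is regular. It *accepts* $w$ if $(\sigma'(w_1),\dots,\sigma'(w_s))\in R'$. Every hypothesis accepts exactly $fn^s$ patches. The *valid* patches are those accepted by $(\sigma_j,R_{j+1})$.

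Use the definitions of Lemma A.2 with $J=\mathrm{Id}/n$, $c=1$ and $\sigma=\sigma_j$. Let $S$ be the set of rules $r$ for which the entry $(\sigma_j(r),\sigma'(r))$ is heavy, so that $|S|=tn$. For a uniform valid patch, Lemma A.1 gives
$$\mathbb P[w_1\in S]=t+o(1),\qquad\mathbb P[w_1\notin S,\ w\text{ accepted}]=f(1-t)+o(1),\tag{5}$$
uniformly over hypotheses. For the second identity, take $T_1$ to be the non-heavy part of $T$, and $T_2=\dots=T_s=T$.

## B. Decorrelation below the threshold

Call a probability *negligible* if it is $e^{-\Omega(n\log v)}$.

**Lemma B.1.** *Let $P=\Theta(n\log v)$ and $P\le(1-\varepsilon)P_1^*$. If a randomized test accepts data from $q^{\otimes P}$ with negligible probability, then it accepts $D$ with negligible probability.*

*Proof.* First let $L=2$, so that sentences are valid patches. The density of $D$ with respect to $q^{\otimes P}$ is $Z=\mathbb E_G\prod_{x\in D}\Lambda_G(x)$. Let $\mathcal T$ be the event that, for every set $S$ of words, at most $(|S|/n+\eta)P$ strings begin with a word of $S$. By (4), $D\notin\mathcal T$ has negligible probability.

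Take $\gamma=\varepsilon/2$. For two grammars, with $S$ and $t$ as in (5),
$$\mathbb E_q\big[\Lambda_G\Lambda_{G'}f^{\mathbf 1[x_1\in S]}\big]\le t+(1-t)+o(1)=1+o(1).$$
Moreover, $\mathbf 1_{\mathcal T}\le f^{-(t+\eta)P}\prod_{x}f^{\mathbf 1[x_1\in S]}$, and $f^{-tP}\le v^{(1-\varepsilon)nt}$. Lemma A.2 yields
$$\mathbb E_{q^{\otimes P}}[Z^2\mathbf 1_{\mathcal T}]\le e^{o(P)}\,\mathbb E_{G,G'}f^{-(t+\eta)P}\le f^{-\eta P}e^{o(P)}.$$
Suppose that the test accepts uniform data with probability at most $e^{-aP}$. By Cauchy–Schwarz, it accepts $D$ with probability at most $\mathbb P[D\notin\mathcal T]+(e^{-aP}f^{-\eta P}e^{o(P)})^{1/2}$. This is negligible for small $\eta$.

For general $L$, let $\nu_j$ be the law of $P$ strings, each made of $s^{L-j}$ independent uniform valid level-$j$ strings, all from one random grammar. Then $\nu_1=q^{\otimes P}$, and $\nu_L$ is the law of $D$. Both $\nu_j$ and $\nu_{j+1}$ arise from $Ps^{L-j-1}$ independent level-$j$ patches by the same procedure: draw $\sigma_1,\dots,\sigma_{j-1}$ and expand down to words. The patches are uniform for $\nu_j$, and uniform among the valid ones for $\nu_{j+1}$. Their number is at most $(1-\varepsilon)n\log v/\log(1/f)$. The depth-two case therefore carries negligibility from $\nu_j$ to $\nu_{j+1}$. ∎

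**Proof of Proposition 4.1.** For (1), follow the path from position $i$ to the root. Suppose that its level-$j$ node is valid, with any given symbol. The siblings of that node are independent uniform strings, and a uniform valid string has a uniform symbol. By (R1), the parent is valid with probability
$$f^{(s-1)N_j}\big(f+O(v^{-1/3})\big)=f^{N_{j+1}-N_j}\big(1+O(v^{-1/3})\big).$$
Multiplying over $j$ proves (1).

Now let $G$ be the true grammar and draw $G'$ from $\mu_D$. Given $D$, these are two independent draws from $\mu_D$. Let $\mathcal B$ be the event that they are not decorrelated. By Markov's inequality, it suffices to show that $\mathbb P[\mathcal B]\le2e^{-2v}$ for large $v$. We prove this for an arbitrary sequence $P=P(v)\le(1-\varepsilon)P^*_1$, which gives uniformity in $P$.

For a uniform level-$j$ string $u$ and rules $r,r'\in R_j$, define
$$J_j(r,r')=f^{-2N_j}\,\mathbb P_u[u\text{ is valid in both grammars, with top rules }r\text{ and }r'].$$
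This matrix depends only on the parent maps below level $j$. Its row and column sums are at most $\kappa/n$. Let $T_j$ be its image under $\sigma_j\times\sigma'_j$, and let $z_j=|J_j|$. Then
$$z_1=1,\qquad z_{j+1}=f^{-2}\,T_j^{\otimes s}(R_{j+1}\times R_{j+1}),\qquad z:=z_L=\mathbb E_q[\Lambda_G\Lambda_{G'}].\tag{6}$$

*Step 1: large overlaps are negligible.* Fix $\eta>0$. Consider the following test on $\lfloor(1-\varepsilon/2)P_1^*\rfloor$ strings. Draw $G'$ from the posterior of the first $P$ strings, or choose it arbitrarily if no grammar parses them. Accept if at least a fraction $(1+\eta/2)/\kappa$ of the remaining strings are valid for $G'$.

A uniform string is valid for $G'$ with probability $1/\kappa$, so uniform data are accepted with negligible probability. A fresh sentence of $G$ is valid for $G'$ with probability $z/\kappa$. Given $z>1+\eta$, true data are thus accepted with probability at least $1/2$. By Lemma B.1, $\mathbb P[z>1+\eta]$ is negligible.

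*Step 2: independent grammars are decorrelated.* Write $\mathbb P_0$ and $\mathbb E_0$ for two independent draws of the parent maps from the prior. Consider the conditions
$$\big|T_j(X\times X')-z_j|X||X'|/v^2\big|\le v^{-1/20}\qquad\text{for all }j<L\text{ and }X,X'\subset[v].\tag{7}$$
Fix the lower levels. If $\sigma_j,\sigma_j'$ had independent uniform values, $T_j(X\times X')$ would have mean $z_j|X||X'|/v^2$. Each of the $2n$ values affects it by at most $\kappa/n$. Apply the bounded differences inequality, condition on balance, and take a union bound. This shows that (7) fails with probability at most
$$2L\,4^v(n+1)^{2v}\exp(-nv^{-1/10}/\kappa^2)=\exp(-\Omega(nv^{-1/10})).$$

Assume (7), and suppose that $z_j=1+O(v^{-1/20})$. For $k\le s$ and $X,X'\subset[v]^k$, we then have
$$T_j^{\otimes k}(X\times X')=|X||X'|/v^{2k}+O(v^{-1/20}).\tag{8}$$
To see this, replace the factors by the uniform law one at a time. When the other coordinates are fixed, the section of $X\times X'$ is a rectangle, so (7) applies. By (6) and induction, (8) holds for all $j<L$.

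Follow again the path from position $i$ to the root. Suppose that its level-$j$ node is valid in both grammars, with symbols $a,a'$. Its parent is valid in both with probability $f^{2(s-1)N_j}T_j^{\otimes(s-1)}(X\times X')$, where $X,X'$ are the sets of tuples that complete $a,a'$ to rules. By (8) and (R1), this equals $f^{2(N_{j+1}-N_j)}(1+O(v^{-1/20}))$. Hence $\mathbb E_q[\Lambda_G\Lambda_{G'}\mid x_i=w]=1+O(v^{-1/20})$. Together with (1), this shows that the pair is decorrelated. Therefore
$$\mathbb P_0[\mathcal B]\le\exp(-\Omega(nv^{-1/10})).\tag{9}$$

*Step 3: small overlaps contribute little.* Take $\gamma=1/4$ and $c=\kappa$. Let $t_j$ be the heavy mass of $T_j$, and put $\bar t=\sum_{j<L}t_j$. In (6), split each factor $T_j$ into its heavy and non-heavy parts. Lemma A.1(b) applies to every term except the one with only heavy parts. Thus
$$z_{j+1}\le z_j^s+f^{-2}t_j^s+O(v^{-1/8}).$$
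Since $s\ge2$ and $t_j\le z_j\le\kappa$, induction gives $z\le1+C\bar t^{\,2}+Cv^{-1/8}$ for a constant $C$. When $z\le1+\eta$, it follows that $z-1\le\sqrt{C\eta}\,\bar t+Cv^{-1/8}$.

Choose the constant $\eta$ so that $2P_1^*\sqrt{C\eta}\le n\log v/(2\kappa)$. Apply Lemma A.2 at each level, conditionally on the lower levels. This gives
$$\mathbb E_0\big[z^{2P}\mathbf 1[z\le1+\eta]\big]\le\exp(O(nv^{-1/8}\log v)).\tag{10}$$

*Step 4: change of measure.* Let $Z$ be the density of $D$ with respect to $q^{\otimes P}$. Then $\mathbb P[Z<e^{-2v}]\le e^{-2v}$. The triple $(G,G',D)$ has density $Z^{-1}\prod_{x\in D}\Lambda_G(x)\Lambda_{G'}(x)$ with respect to $\mathbb P_0\otimes q^{\otimes P}$. Hence
$$\mathbb P[\mathcal B]\le e^{-2v}+\mathbb P[z>1+\eta]+e^{2v}\,\mathbb E_0\big[z^P\mathbf 1[z\le1+\eta]\mathbf 1_{\mathcal B}\big].$$
The middle term is negligible by Step 1. By Cauchy–Schwarz, (9) and (10), the last term is $\exp(-\Omega(nv^{-1/10}))$. Both are $o(e^{-2v})$. ∎

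## C. Most grammars are generic

**Proof of Lemma 4.3.** Here everything except $R_1$ is random. Fix a collection $F$ of at most $2K+1$ phrases. Its *constituents* are the words and phrases of its members. Call a constituent *mobile* if it contains a word of $W$.

We reveal the grammar through queries. A query asks whether a tuple is a rule and, if it is, returns its parent. First parse all immobile constituents. If one of them is invalid, then $a_G(F)=0$. Otherwise, call two mobile phrases of the same level *equivalent* if they coincide after each maximal immobile constituent is replaced by its symbol. Let $e(F)=O(1)$ be the number of equivalence classes. We claim that, for fixed $\zeta>0$,
$$|a_G(F)-f^{e(F)}|\le2\zeta\tag{11}$$
except with probability $e^{-\Omega(|W|)}$.

We average over disjoint copies, as in Hoeffding's (1963) treatment of U-statistics. The collection $F$ uses $O(1)$ words of $W$. Choose permutations $\tau_1,\dots,\tau_b$, with $b=\Theta(|W|)$, that send these words to pairwise disjoint sets. Then
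$$a_G(F)=\mathbb E_\tau\ \frac1b\sum_{i=1}^b\mathbf 1[\tau\tau_iF\text{ is valid}].$$

Fix $\tau$ and parse the $b$ copies in turn. In each copy, first query its words from $W$. Then query one mobile phrase from each class, in order of increasing level, and stop at the first invalid phrase. There are $O(|W|)$ queries in total.

Given the past, a tuple not yet queried at a level $j\ge2$ is a rule with probability $f+O(|W|/n)$. Say that a new query *collides* if it returns a symbol already returned at that level. This has conditional probability $O(|W|m/n)=O(|W|/v)$.

Suppose that no collision has occurred so far in the current copy. Then its distinct words from $W$ and its inequivalent mobile phrases have received distinct symbols at each level, none of which was returned before this copy. The next mobile phrase has a mobile child, so its tuple differs from every tuple queried before this copy. It also differs from the tuples of the other classes in this copy. The query is therefore new.

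It follows that each copy is valid with conditional probability $f^{e(F)}+O(|W|/v)$, whatever happened earlier. By Azuma's inequality, the average over the copies differs from $f^{e(F)}$ by more than $\zeta$ with probability $e^{-\Omega(|W|)}$. By Markov's inequality, the fraction of $\tau$ for which this occurs exceeds $\zeta$ with probability $e^{-\Omega(|W|)}$. This proves (11).

There are $v^{O(1)}$ collections $F$, so a union bound covers all of them. The phrase $y$ has no immobile constituents. Thus either $a_G(F)=a_G(F\cup\{y\})=0$, or (11) applies to both collections and $e(F\cup\{y\})=e(F)+\mathrm{new}_F(y)$. Since $f^{e(F)}$ is bounded below, a small enough $\zeta$ gives (2). ∎

## D. Recovery above the threshold

Let $(1+\varepsilon)P^*_\ell\le P=O(P^*_\ell)$ and $j\le\ell$. The true parses of the training sentences contain $M=Ps^{L-j-1}$ patches at level $j$. We have $M=\Theta(n\log v)$ and $M\log(1/f)\ge(1+\varepsilon)n\log v$.

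**Lemma D.1.** *For every $\eta>0$ there is a $\delta>0$ with the following property. With probability $1-o(1)$, every hypothesis that rejects at most $\delta M$ training patches rejects at most a fraction $\eta$ of all valid patches.*

*Proof.* We choose small constants $\beta$, $\gamma$ and $\delta$, in that order. By (4), we may restrict attention to $\delta$-typical data. Say that a hypothesis *survives* if it rejects at most $\delta M$ training patches.

Define $S$ and $t$ as in (5). There are $e^{O(n)}$ choices of $R'$ and at most $v^n$ choices of $\sigma'$. By Lemma A.2 and Markov's inequality, each of the $n+1$ possible values of $t$ is taken by at most
$$\exp\big((1-t+2\gamma+o(1))\,n\log v\big)\tag{12}$$
hypotheses.

*Case $t>1-\beta$.* Consider a hypothesis that rejects more than a fraction $\eta$ of the valid patches. Give weight $1$ to accepted patches and weight $1/2$ to the others. By (3), the product of the weights of the training patches has mean at most $(1-\eta/2+o(1))^M$. The hypothesis thus survives with probability at most $2^{\delta M}(1-\eta/2+o(1))^M$. For $\beta,\gamma,\delta$ small in terms of $\eta$, the product of this bound and (12) is negligible.

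*Case $t\le1-\beta$.* Give a patch weight $1$ if $w_1\in S$, weight $1/f$ if $w_1\notin S$ and it is accepted, and weight $\delta$ otherwise. By (5) and (3), the product of the training weights has mean at most $(1+\delta+o(1))^M$. If the data are $\delta$-typical and the hypothesis survives, this product is at least $f^{-(1-t-2\delta)M}\delta^{\delta M}$. That event therefore has probability at most
$$\exp\Big(\big[-(1+\varepsilon)(1-t)+O(\delta\log(1/\delta))+o(1)\big]\,n\log v\Big).$$
After multiplication by (12), the bracket is at most $-\varepsilon\beta+2\gamma+O(\delta\log(1/\delta))+o(1)$. This is negative for small $\gamma$ and $\delta$. ∎

**Proof of Proposition 4.4.** Let the tolerances in (4) and Lemma D.1 tend to zero slowly enough. With probability $1-o(1)$, the data are then $o(1)$-typical. Moreover, at every level $j\le\ell$, hypotheses that reject $o(M)$ training patches reject $o(n^s)$ valid patches. We work on this event and argue by induction on $j$. All estimates are uniform in $G'$.

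Suppose that all but $o(n)$ rules below level $j$ are correct. By typicality, all but $o(P)$ training sentences use only correct rules below level $j$. On these sentences the two grammars compute the same level-$(j-1)$ string. Since $G'$ parses $D$, their level-$j$ rules belong to $R'_j$. Typicality now gives $|R_j\setminus R'_j|=o(n)$. If $j=\ell+1$, we are done.

Otherwise, choose a bijection $\iota:R_j\to R'_j$ that fixes the intersection, and put $\sigma'=\sigma'_j\circ\iota$. The hypothesis $(\sigma',R'_{j+1})$ rejects $o(M)$ training patches, and hence $o(n^s)$ valid patches. The sets of accepted patches and of valid patches have equal size, so their symmetric difference has size $o(n^s)$.

Draw a uniform pair of rules $w,w'$ with $\sigma'(w)=\sigma'(w')$, and an independent uniform $u\in R_j^{s-1}$. Each of the patches $(w,u)$ and $(w',u)$ is uniform, and they are accepted or rejected together. So exactly one of them is valid with probability $o(1)$. Given $\sigma_j(w)\ne\sigma_j(w')$, that probability is at least $f(1-f)$, by (R3). Hence $\sigma_j(w)=\sigma_j(w')$ with probability $1-o(1)$.

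Consequently, all but $o(v)$ classes of $\sigma'$ have a fraction $1-o(1)$ of their members in a single class of $\sigma_j$. All classes have size $m$, so this assignment is injective. Extend it to a permutation of $[v]$ and relabel the level-$j$ symbols of $G'$ accordingly. Relabeling preserves regularity and the language. All but $o(n)$ rules at level $j$ are now correct, which completes the induction. ∎
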